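\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title[Motif recovery by $k$-means]{On Motif Recovery by $k$-Means Clustering of Windows of Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Applied to the sliding windows of a time series, $k$-means is widely held to return sine waves whatever the data. We study its globally optimal centres for long windows and reach a different conclusion. Let the series be a linear filter of i.i.d.\ shocks with exponential or moderately heavier tails, observed in sub-Gaussian noise of any fixed strength. As $k\to\infty$, with windows of length at least $k$, the rescaled centres converge in mean square to signed translates of the filter. For symmetric shocks with power tails, or Weibull-type tails of shape in $(1,2)$, they approach instead the extremizers of a convolution inequality. We also prove approximate recovery of a rare motif of fixed amplitude in white Gaussian noise. Under $\beta$-mixing and moment conditions, the centres are localized for all large $k$ if the fourth-order spectrum is nonzero at the spectral peak. The results carry over to a single, sufficiently long and sufficiently mixing trajectory with finite moments of all orders.
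\end{abstract}

\maketitle

\section{Introduction}
This article asks what the $k$-means criterion learns about the dependence in a stationary sequence. We show that, for broad classes of sequences and with enough clusters, it learns the recurring local pattern, or \emph{motif}, from which the sequence is built.

Hartigan \cite{Har} developed the asymptotics of the univariate criterion. Bharath, Pozdnyakov and Dey \cite{BPD} recast it through a cross-over function, and Bharath \cite{Bha} expressed that function by truncated means, carried the theory to $\beta$-mixing sequences, and suggested an extension to higher dimensions. In these works the optimal clusters depend only on the marginal distribution. The natural multivariate problem for one dependent sequence is to cluster its windows $(X_{t+1},\dots,X_{t+w})$, and then the dependence determines the clusters.

Clustering of windows was a popular method of pattern discovery \cite{Das} until Keogh and Lin \cite{KL} declared it meaningless. In their experiments the centres were sine waves, even when known shapes had been planted in the series. Id\'e \cite{Ide} explained the effect through a spectral formulation, and modified procedures were proposed to avoid it \cite{Chen}. Alexeev, Luo, Mixon and Zhang \cite{ALMZ} proved it for spectral clustering, with three clusters, of a series dominated by a sinusoid of period $w$. The closest positive result known to us is that of Vinnikov and Shalev-Shwartz \cite{VS}, who relate $k$-means to independent component analysis for sparse sources. Their data are whitened, which makes the features orthogonal. We do not whiten, and the translates of a motif may be strongly correlated.

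Our results concern global and near-global optimizers. The main one, Theorem \ref{recover}, treats $X_t=\sum_i\eps_i\psi(t-i)+N_t$ with sub-Gaussian noise $N$ and shocks $\eps_i$ from a class containing the centred exponential, Laplace, Poisson and lognormal laws. As $k\to\infty$ with $w\ge k$, the centres become multiples of translates of $\psi$. No argument from covariances can give this, since the spectrum does not determine $\psi$. Theorem \ref{other} finds the limiting shapes for a lighter-tailed and a heavier-tailed class of symmetric shocks; in both, exact recovery fails for every finite motif with at least two nonzero entries. Theorem \ref{rare} treats a rare motif of fixed amplitude in white Gaussian noise, with a bound on the limiting error which does not depend on the noise level. Theorem \ref{local} assumes only mixing and moments. It rules out sine waves for all large $k$ when a fourth-order cumulant is nonzero, and for every $k\ge2$ when that cumulant is negative.

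Section \ref{prelim} defines the criterion and Section \ref{assume} lists the models. Section \ref{remarks} records some properties of the criterion, and Section \ref{prep} contains the lemmas. The theorems, including the passage to the sample criterion, are in Section \ref{asym}. Section \ref{example} revisits the example of \cite{Bha}.

\section{Preliminaries}\label{prelim}
Throughout, $X=(X_t)_{t\in\mathbb Z}$ is strictly stationary with mean zero and finite positive variance, and $W=(X_1,\dots,X_w)$. We identify $\mathbb R^w$ with the sequences supported in $\{1,\dots,w\}$ and write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$. The letter $C$ denotes constants which may change from line to line.

\begin{definition}
For a \emph{codebook} $c=(c_1,\dots,c_k)$ of centres in $\mathbb R^w$, $k\ge2$, let
\[
\Gamma(c)=E\|W\|^2-E\min_j\|W-c_j\|^2=E\max_j\big(2\ip{c_j}{W}-\|c_j\|^2\big).
\]
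Put $B_k(w)=\max_c\Gamma(c)$, which is nondecreasing in $k$ and $w$, and $B_k=\lim_{w\to\infty}B_k(w)$. A sequence of codebooks, along which $k$ and $w$ may vary, is \emph{efficient} if $\Gamma(c)/B_k(w)\to1$.
\end{definition}

The maximum exists \cite[Theorem 4.12]{GL}, and the maximizers are the optimal $k$-means codebooks. A \emph{label} is any random variable $J\in\{1,\dots,k\}$ on the same probability space as $X$. Ignoring values of probability zero, set
\[
p_j=P(J=j),\qquad m_j=E[W\mid J=j],\qquad V(J)=\sum_jp_j\|m_j\|^2 .
\]
For $w=1$, $k=2$ and a label given by a threshold, $V$ is Hartigan's split function. When a codebook is under discussion, $J$ is the index of the centre nearest to $W$, with ties resolved by the smallest index.

\begin{definition}
The \emph{relative error} of $c$ with respect to a set of shapes $\mathcal C\subset\ell^2$ is
\[
\err(c,\mathcal C)=\sum_jp_j\dist(c_j,\mathcal C)^2\Big/\sum_jp_j\|c_j\|^2 .
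\]
\end{definition}

\begin{definition}
The \emph{sub-Gaussian constant} $s(X)\in[0,\infty]$ is the least $s$ such that $Ee^{\ip aX}\le e^{s\|a\|^2/2}$ for all finitely supported $a\neq0$.
\end{definition}

For $\psi\in\ell^1$ let $\psi_i=\psi(\cdot-i)$ and $(\Psi a)_i=\ip a{\psi_i}$, so that $\|\Psi a\|\le\|\psi\|_1\|a\|$. For $2<q\le\infty$ define
\[
M_q=\sup_{\|a\|=1}\|\Psi a\|_q,\qquad \mathcal S_q=\{a:\|a\|=1,\ \|\Psi a\|_q=M_q\}.
\]
If $\|\psi\|=1$, then $M_\infty=1$ and $\mathcal S_\infty=\{\pm\psi_i:i\in\mathbb Z\}$.

\section{Assumptions}\label{assume}
Our first model is the following.
\begin{description}
\item[$A1$] $X_t=\sum_i\eps_i\psi(t-i)+N_t$, where $\psi\in\ell^1$, $\|\psi\|=1$, the $\eps_i$ are i.i.d., centred and nondegenerate, $(\eps,N)$ is stationary, and $s(N)<\infty$.
\end{description}
For instance, $N$ may be any centred Gaussian sequence with bounded spectral density. Let $U(x)$ be the quantile of $|\eps_0|$ of order $1-e^{-x}$. We use one of three tail conditions, each of which fixes an exponent $q$.
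\begin{description}
\item[$A2$] As $x\to\infty$, $U(x+1)/U(x)\to1$ and $\limsup U(\theta x)/U(x)\le\theta$ for all $\theta\in(0,1)$. Here $\alpha=1$ and $q=\infty$.
\item[$A3$] $\eps_0$ is symmetric and $U$ is regularly varying of index $1/\alpha$, with $1<\alpha<2$. Here $q=\alpha/(\alpha-1)$.
\item[$A4$] $\eps_0$ is symmetric and $\bar F(x)=P(|\eps_0|>x)$ is regularly varying of index $-q$, with $2<q<\infty$.
\end{description}
Condition $A2$ holds whenever $U$ is regularly varying of index at least one. After centring, this covers the Laplace, logistic, gamma and Poisson laws, and Weibull laws of shape at most one. It also holds for the lognormal law. Condition $A3$ covers densities proportional to $e^{-|x|^\alpha}$, and $A4$ covers Student laws with finite variance. Facts on regular variation, including Potter's bounds, are taken from \cite{BGT}.

In the second model, identical copies of a motif are planted at random times without overlap.
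\begin{description}
\item[$A5$] $\psi$ is supported in $\{0,\dots,d-1\}$ and $\|\psi\|=1$. The $\zeta_i$ are i.i.d.\ Bernoulli$(\rho)$, $\xi_i=\zeta_i\prod_{l=1}^{d-1}(1-\zeta_{i-l})$ and $\bar\rho=E\xi_0$. Finally $X=S+\sigma Z$, where $S=\sum_i(\xi_i-\bar\rho)\psi_i$, $\sigma\ge0$, and the $Z_t$ are i.i.d.\ $N(0,1)$ and independent of $\zeta$.
\end{description}
We write $\mathcal T$ for the set of \emph{trains} $\sum_{i\in I}\psi_i$, where $I$ is finite and its points are at least $d$ apart.

The last assumption involves no model. Let $\beta_m$ be the $\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$.
\begin{description}
\item[$A6$] For some $p>8$, $E|X_0|^p<\infty$ and $\sum_mm^6\beta_m^{1-8/p}<\infty$.
\end{description}
Under $A6$ the series
\[
f(\theta)=\sum_tE(X_0X_t)e^{\mathrm i\theta t},\qquad
\kappa(\theta)=\sum_{r,s,t}\cum(X_0,X_r,X_s,X_t)e^{\mathrm i\theta(r-s-t)}
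\]
converge absolutely (see Lemma \ref{packet}) and are real. We denote by $\theta_0$ any maximizer of $f$.

\section{Some remarks on $\Gamma$ and $V$}\label{remarks}
Every label satisfies $V(J)\le\Gamma(m_1,\dots,m_k)$, while for the label of a codebook $c$,
\begin{equation}\label{pyth}
\Gamma(c)=V(J)-\sum_jp_j\|c_j-m_j\|^2 .
\end{equation}
Hence $B_k(w)=\max_JV(J)$. Along an efficient sequence, $V(J)\sim B_k(w)$ and $\sum_jp_j\|c_j-m_j\|^2=o(B_k(w))$. It is therefore enough to prove our statements with $m_j$ in place of $c_j$.

For a fixed label, $V(J)^{1/2}$ is the $L^2$ norm of $E[W\mid J]$. Thus $V(J)^{1/2}$ and $B_k(w)^{1/2}$ are seminorms in the sequence $X$. This will let us discard noise and truncate filters.

Keogh and Lin \cite{KL} observed that the weighted average of the centres must be flat, which here reads $\sum_jp_jm_j=0$, and argued that real motifs will seldom satisfy this. The constraint is harmless for large $k$: the average of $k$ distinct translates of $\psi$ has norm at most $\|\psi\|_1k^{-1/2}$.

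\section{Preparatory results}\label{prep}
Write $D(Q)$ for the Kullback--Leibler divergence of a law $Q$ from the corresponding law under $P$. We use the standard inequality $E_QY\le D(Q)+\log Ee^Y$ and the identity $D(P(\cdot\mid A))=\log(1/P(A))$. Also, the divergence from a product measure is at least the sum of the divergences of the marginals.

\begin{lemma}\label{entropy}
If $s(X)<\infty$, then $\|E_QW\|^2\le2s(X)D(Q)$ whenever $D(Q)<\infty$, and $B_k\le2s(X)\log k$.
\end{lemma}
\begin{proof}
Optimize $\ip a{E_QW}\le D(Q)+s(X)\|a\|^2/2$ over $a$. Then take $Q=P(\cdot\mid J=j)$ and use $\sum_jp_j\log(1/p_j)\le\log k$.
\end{proof}

The next lemma bounds the upper truncated means of all linear forms at once. Related estimates up to a constant factor are classical \cite{GK}; we need the exact constant.

\begin{lemma}\label{trunc}
Assume $A2$ or $A3$ and fix $R$. As $L\to\infty$, we have $L=o(U(L)^2)$ and
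\[
E[\ip b\eps\mid A]\le\big(\|b\|_q+o(1)\big)U(L)
\]
uniformly over $\|b\|\le R$ and events $A$ with $P(A)\ge e^{-L}$.
\end{lemma}
\begin{proof}
Fix $\gamma\in(1/2,1/\alpha)$ and $\eta>0$. For large $x$, $U(x+1)\le e^\eta U(x)$ and $U(x/2)\le2^{-\gamma}U(x)$. Iteration gives, for large $L$,
\begin{align}
U(L+x)&\le e^{\eta(x+1)}U(L)&&(x\ge0),\label{up}\\
U(x)&\le C\big((x+1)/L\big)^\gamma U(L)&&(0\le x\le L).\label{down}
\end{align}
The second bound shows that $L^\gamma=O(U(L))$, which proves the first claim.

Enlarging the space, write $|\eps_i|=U(\mathcal E_i)$, where the pairs $(\eps_i,\mathcal E_i)$ are i.i.d.\ and $\mathcal E_i$ is standard exponential. Fix $\Delta>0$. Let $\eps_i'$ be $\eps_i\mathbb I\{\mathcal E_i\le L+\Delta\}$ minus its mean, and let $\eps_i''=\eps_i-\eps_i'$. By \eqref{up}, $E(\eps_0'')^2\le2U(L)^2e^{-L-\Delta}$ for large $L$. The Cauchy--Schwarz inequality gives
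\begin{equation}\label{big}
E[\ip b{\eps''}\mid A]\le\sqrt2Re^{-\Delta/2}U(L).
\end{equation}

Set $K_L(\theta)=L^{-1}\log E\exp(\theta L\eps_0'/U(L))$ and $\Lambda(\theta)=\max_{0\le y\le1}(|\theta|y-y^\alpha)$. We claim that, uniformly for bounded $\theta$,
\begin{equation}\label{cgf}
K_L(\theta)\le\Lambda(\theta)+o(1)\theta^2 .
\end{equation}
The tail condition on a finite grid and the monotonicity of $U$ give $U(x)/U(L)\le\min(1,x/L)^{1/\alpha}+o(1)$ uniformly on $[0,L+\Delta]$. The mean subtracted from $\eps_0'$ is $O(1)=o(U(L))$. Integrating against $e^{-x}dx$ yields $K_L(\theta)\le\Lambda(\theta)+o(1)$, which is \eqref{cgf} away from $\theta=0$.

For small $\theta$, note that by \eqref{down} the centred variable $Y=\theta L\eps_0'/U(L)$ satisfies $|Y|\le v(\mathcal E_0+1)^\gamma$ with $v=C|\theta|L^{1-\gamma}$. If $v\le1$, then $Ee^Y\le1+EY^2e^{|Y|}\le1+Cv^2$. If $v>1$, Young's inequality gives $|Y|\le(\mathcal E_0+1)/2+Cv^{1/(1-\gamma)}$. In both cases
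\[
K_L(\theta)\le C\theta^2\big(L^{1-2\gamma}+|\theta|^{1/(1-\gamma)-2}\big).
\]
As $\gamma>1/2$, this completes the proof of \eqref{cgf}.

Now take $\mu=\alpha/(\|b\|_q+\eta)$. If $\alpha=1$, then $\Lambda(\mu b_i)=0$ for all $i$. If $\alpha>1$, then $\Lambda(\theta)\le(\alpha-1)(|\theta|/\alpha)^q$. So $\sum_i\Lambda(\mu b_i)\le\alpha-1$ in either case, and the entropy inequality gives
\[
E[\ip b{\eps'}\mid A]\le\frac{U(L)}\mu\Big(1+\sum_iK_L(\mu b_i)\Big)\le\big(\|b\|_q+\eta+o(1)\big)U(L).
\]
Add \eqref{big}, and let $\eta\to0$ and $\Delta\to\infty$.
\end{proof}

For power tails we need a uniform form of the single large jump principle, on which the extreme value theory of moving averages rests \cite{DR}.

\begin{lemma}\label{jump}
Assume $A4$, and fix $R$ and $\eta\in(0,1)$. As $x\to\infty$, uniformly over $\|b\|\le R$,
\begin{gather*}
\sum_iP(b_i\eps_i>x)=\big(\tfrac12\|b\|_q^q+o(1)\big)\bar F(x),\\
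P\big(\ip b\eps>x,\ \sup_ib_i\eps_i\le(1-\eta)x\big)=o(\bar F(x)).
\end{gather*}
\end{lemma}
\begin{proof}
Fix $q'\in(2,q)$. At most $R^2/\delta^2$ indices have $|b_i|\ge\delta$, and for them the uniform convergence theorem applies. By Potter's bound the others contribute at most $C\delta^{q'-2}\bar F(x)$. Letting $\delta\to0$ proves the first claim.

The inequality of Fuk and Nagaev \cite{FN} states that independent centred variables $Y_i$ of total variance $v$ satisfy $P(\sum Y_i>x,\ \sup Y_i\le y)\le(ev/(xy))^{x/y}$. With $Y_i=b_i\eps_i$ and $y=x/q$ the bound is $O(x^{-2q})$. On the rest of the event in question, some $b_i\eps_i$ exceeds $x/q$ and the sum of the other terms exceeds $\eta x$. By independence, the first claim and Chebyshev's inequality, this has probability $O(x^{-2}\bar F(x))$.
\end{proof}

\begin{lemma}\label{extremal}
Let $\|\psi\|=1$ and $2<q\le\infty$. If $\|a_n\|=1$ and $\|\Psi a_n\|_q\to M_q$, then $\dist(a_n,\mathcal S_q)\to0$. If $q<\infty$ and $\psi$ has finite support with at least two points, then $\dist(\mathcal S_\infty,\mathcal S_q)>0$.
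\end{lemma}
\begin{proof}
The case $q=\infty$ is immediate. For $q<\infty$ we use the argument of Brezis and Lieb \cite{BL}. Since $\|b\|_q^q\le\|b\|_\infty^{q-2}\|b\|^2$, we may translate the $a_n$ so that $|\ip{a_n}\psi|$ is bounded away from zero. Any subsequence then has a further subsequence with a weak limit $a\ne0$. Along it $\|a_n-a\|^2\to1-\|a\|^2$ and, by \cite{BL},
\[
\|\Psi a_n\|_q^q=\|\Psi a\|_q^q+\|\Psi(a_n-a)\|_q^q+o(1).
\]
Hence $1\le\|a\|^q+(1-\|a\|^2)^{q/2}$, which forces $\|a\|=1$. So $a_n\to a\in\mathcal S_q$.

The set $\mathcal S_q$ is closed and invariant under translation and change of sign. For the second claim it thus suffices to show that $\psi\notin\mathcal S_q$. Otherwise, with $b=\Psi\psi$, the Lagrange condition gives $\sum_i|b_i|^{q-2}b_i\psi_i=\lambda\psi$. The translates of $\psi$ are linearly independent, so $b_i=0$ for $i\ne0$. But one such $b_i$ is the product of the first and last nonzero entries of $\psi$.
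\end{proof}

Let $\mathcal Y$ be the class of random variables distributed as a finite sum $\sum_l\ip{a_l}{X^{(l)}}$, where the $X^{(l)}$ are independent copies of $X$, the $a_l$ have finite support, and $\sum_l\|a_l\|^2=1$.

\begin{lemma}\label{copies}
Suppose $\beta_m\to0$. If $Y=(Y_1,\dots,Y_k)$ has independent coordinates in $\mathcal Y$, then $B_k\ge E\max_j(2\ip{c_j}Y-\|c_j\|^2)$ for all $c_1,\dots,c_k\in\mathbb R^k$.
\end{lemma}
\begin{proof}
Translate all the coefficient sequences involved to disjoint positions, with gaps of length $m$, in a long window. Adding those which belong to $Y_i$ gives a vector $v_i$, and $v_1,\dots,v_k$ are orthonormal. As $m\to\infty$, the vector $(\ip{v_i}X)_i$ converges in law to $Y$ and stays bounded in $L^2$. Evaluate $\Gamma$ at the centres $\sum_ic_j(i)v_i$.
\end{proof}

\begin{lemma}\label{train}
Under $A5$, $s(S)<\infty$. For small $\rho$, every law $Q$ of $\zeta$ with $D(Q)<\infty$ satisfies
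\[
\|E_QS\|^2+\dist(E_QS,\mathcal T)^2\le2(1+\delta_\rho)\,s(S)\,D(Q),
\]
where $\delta_\rho\ge0$ depends only on $\psi$, $d$ and $\rho$, and $\delta_\rho\to0$ as $\rho\to0$.
\end{lemma}
\begin{proof}
The sequence $S$ is bounded and finitely dependent. Hoeffding's lemma on residue classes and H\"older's inequality give $s(S)<\infty$.

Below, $o(\cdot)$ refers to $\rho\to0$ and is uniform in $Q$. Put $\ell=\log(1/\rho)$, $D=D(Q)$, $x_i=E_Q\xi_i$ and $I=\{i:x_i>\ell^{-1/2}\}$. Let $\kl$ denote the divergence between Bernoulli laws. Since $\kl(x,\rho)\ge x\ell-1$, $E_Q\zeta_i\ge x_i$ and $\sum_i\kl(E_Q\zeta_i,\rho)\le D$, the set $I$ is finite and
\[
\sum_{i\in I}x_i\le(1+o(1))D/\ell .
\]
The random sequence $T=\sum_{i\in I}\xi_i\psi_i$ is a train, so $\|T\|^2=\sum_{i\in I}\xi_i$. With $y=E_QT$,
\begin{equation}\label{tr}
\|y\|^2+\dist(y,\mathcal T)^2\le\|y\|^2+E_Q\|T-y\|^2=\sum_{i\in I}x_i\le(1+o(1))D/\ell .
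\end{equation}

Under $P$ the $\xi_i$ in a residue class modulo $d$ are independent, so $\sum_i\kl(x_i,\bar\rho)\le dD$. For $x\le\sqrt\rho$ we have $\kl(x,\bar\rho)\ge(x-\bar\rho)^2/(2\sqrt\rho)$. For $x>\sqrt\rho$ we have $\kl(x,\bar\rho)\ge x(\ell/2-1)$. Therefore $\sum_{i\notin I}(x_i-\bar\rho)^2=o(D/\ell)$. Also $\bar\rho^2|I|=o(D/\ell)$. It follows that $\|E_QS-y\|^2=o(D/\ell)$, and the outer inequality in \eqref{tr} holds with $E_QS$ in place of $y$.

Finally, $E[\ip\psi S\mid\xi_0=1]\to1$. Lemma \ref{entropy} then gives $1-o(1)\le2s(S)\log(1/\bar\rho)$, that is, $1/\ell\le2(1+o(1))s(S)$.
\end{proof}

The last two lemmas serve Theorem \ref{local}. Let $H_r$ be the monic Hermite polynomials.

\begin{lemma}\label{packet}
Assume $A6$ and $\max f=1$. For finitely supported $a$ the following hold.
\begin{enumerate}[(i)]
\item $\Var\ip aX\le\|a\|^2$ and $E\ip aX^8\le C\|a\|^8$.
\item If $\|a\|$ stays bounded, $\|a\|_\infty\to0$ and $\Var\ip aX\to v$, then $\ip aX\Rightarrow N(0,v)$.
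\end{enumerate}
Moreover, there are symmetric $Y_L\in\mathcal Y$ and $c_0>0$ such that, as $L\to\infty$, $Y_L\Rightarrow N(0,1)$, $EY_L^8=O(1)$ and
\begin{equation}\label{herm}
EH_2(Y_L)=O(L^{-2}),\qquad L\,EH_4(Y_L)\to c_0\kappa(\theta_0),\qquad EH_6(Y_L)\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Consider a joint cumulant of order $r\le8$ whose ordered indices have largest gap $m$. It vanishes if the groups on the two sides of the gap are made independent. By H\"older's inequality, doing so changes each moment by at most $C\beta_m^{1-8/p}$. Up to translation there are $O(m^{r-2})$ such tuples. Hence the cumulants of orders up to $8$ are summable, $f$ is twice continuously differentiable, and $|\cum_r\ip aX|\le C\|a\|_r^r$. This gives (i).

Statement (ii) is trivial for $v=0$. For $v>0$ it is the central limit theorem for weighted sums of Peligrad and Utev \cite[Theorem 2.2]{PU}, for which, under stationarity, $EX_0^4<\infty$ and $\sum m\beta_m<\infty$ suffice.

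Let $z$ be the unit vector proportional to $t\mapsto(1-|t|/L)_+$. Let $\Xi_1,\dots,\Xi_8$ be independent copies of $\Xi=\sum_tz_te^{\mathrm i\theta_0t}X_t$, and set
\[
Y_L=\frac12\sum_{l=1}^8\operatorname{Re}\big(e^{\mathrm i\pi l/4}\Xi_l\big).
\]
This variable is symmetric, and it lies in $\mathcal Y$ because $\sum_l\cos^2(x+\pi l/4)=4$. Since $1-f(\theta_0+\theta)\le C|e^{\mathrm i\theta}-1|^2$,
\[
0\le1-EY_L^2=1-E|\Xi|^2\le C\sum_t(z_{t+1}-z_t)^2=O(L^{-2}).
\]
Summation over the eight phases gives $\cum_4Y_L=\frac3{16}\cum(\Xi,\Xi,\bar\Xi,\bar\Xi)$. The sums $L\sum_iz_iz_{i+r}z_{i+s}z_{i+t}$ are uniformly bounded and tend to $9/10$ for fixed $r,s,t$. By dominated convergence, $L\cum_4Y_L\to c_0\kappa(\theta_0)$ with $c_0>0$. Now $EH_4(Y_L)=\cum_4Y_L+3(EY_L^2-1)^2$, and the remaining claims follow from (i) and (ii).
\end{proof}

Let $b_k$ be the value of $B_k$ for an i.i.d.\ $N(0,1)$ sequence. By rotation invariance it is attained at $w=k$, and $0<b_k\le2\log k$. The next lemma requires no knowledge of the optimal Gaussian codebook.

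\begin{lemma}\label{gauss}
Let $Z\sim N(0,I_k)$, let $c$ attain $b_k$, and put $h(x)=\max_j(2\ip{c_j}x-\|c_j\|^2)$ and $g(x)=Eh(x+Z)$. Then $\partial_v^4g(0)<0$ for some unit vector $v$.
\end{lemma}
\begin{proof}
Discard repeated centres, so that the nearest centre is almost surely unique. By \eqref{pyth}, $c_J=E[Z\mid J]$. Thus $E[h(Z)\mid J]=\|c_J\|^2$ and $E\|c_J\|^2=b_k$. Put
\[
G(s)=Eh(\sqrt sZ),\qquad\varphi(\lambda)=E\max_j\big(2\ip{c_j}Z-\lambda\|c_j\|^2\big).
\]
The function $\varphi$ is Lipschitz on $\mathbb R$, and for $\lambda>0$ it equals the smooth function $\lambda G(\lambda^{-2})$. From $\varphi(1)=b_k$ and $\varphi'(1)=-b_k$ we get $G'(1)=b_k$, and then $\varphi''(1)=2b_k+4G''(1)$.

Let $e_j=\|c_j\|^2-b_k$ and let $Z'$ be an independent standard normal variable. The codebook $(c_j,\eta e_j)$ in $\mathbb R^{k+1}$ cannot exceed $b_k$. Evaluate it at the index which maximizes $2\ip{c_j}Z-\|c_j\|^2+2\eta e_jZ'$. This index tends to $J$ almost surely as $\eta\to0$, so
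\[
b_k\ge E\varphi(1-2\eta Z')-\eta^2\big(Ee_J^2+o(1)\big)=b_k+\eta^2\big(2\varphi''(1)-Ee_J^2+o(1)\big).
\]
Since $h$ is not constant on a cell with nonzero centre, the Gaussian Poincar\'e inequality gives
\[
2\varphi''(1)\le\Var E[h(Z)\mid J]<\Var h(Z)\le E\|\nabla h(Z)\|^2=4b_k .
\]
Hence $G''(1)<0$. By the heat equation, $4G''(1)=\sum_{i,l}\partial_i^2\partial_l^2g(0)$, which is a positive multiple of the average of $\partial_v^4g(0)$ over the unit sphere.
\end{proof}

\section{Asymptotics}\label{asym}
\subsection{Linear sequences}
Write $u=U(\log k)$.

\begin{theorem}\label{recover}
Assume $A1$ and $A2$, and let $k\to\infty$ with $w\ge k$. Then $B_k(w)\sim u^2$, and every efficient sequence of codebooks satisfies
\[
\sum_{j=1}^kp_j\min_{i\in\mathbb Z,\ \pm}\Big\|\frac{c_j}u\pm\psi(\cdot-i)\Big\|^2\to0 .
\]
\end{theorem}

\begin{theorem}\label{other}
Assume $A1$ and let $k\to\infty$. Assume either $A3$ and $w\ge k$, or $A4$ and $w/k\to\infty$. Then $B_k(w)\sim K M_q^2u^2$, where $K=1$ under $A3$ and $K\in(0,\infty)$ depends only on $q$ under $A4$. Every efficient sequence satisfies $\err(c,\mathbb R\mathcal S_q)\to0$. If $\psi$ has finite support with at least two points, then $\liminf\err(c,\mathbb R\mathcal S_\infty)>0$.
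\end{theorem}

\begin{proof}[Proof of Theorems \ref{recover} and \ref{other}]
In all cases $\log k=o(u^2)$, by Lemma \ref{trunc} or, under $A4$, because $u$ is regularly varying in $k$ of index $1/q$. By Lemma \ref{entropy} and the seminorm property, removing $N$ changes $B_k(w)^{1/2}$ by $o(u)$. It also changes the means of any label by $o(u)$ in weighted mean square. We may therefore take $N=0$ and consider arbitrary labels with $V(J)\sim B_k(w)$. Now $\ip aX=\ip{\Psi a}\eps$.

\medskip
\noindent\emph{Upper bound under $A2$ or $A3$.}
For any label write $m_j=\|m_j\|a_j$ with unit vectors $a_j\in\mathbb R^w$. Put $L_j=\max(\log k,\log(1/p_j))$ and $v_j=U(L_j)/u\ge1$. Since $\|m_j\|=E[\ip{a_j}X\mid J=j]$, Lemma \ref{trunc} gives, uniformly in $j$,
\begin{equation}\label{each}
\|m_j\|/u\le\big(\|\Psi a_j\|_q+o(1)\big)v_j .
\end{equation}
For fixed $\eta\in(0,1/2)$ and large $k$, \eqref{up} and Jensen's inequality give
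\[
\sum_jp_jv_j^2\le e^{2\eta}\sum_jp_j\max\Big(1,\frac1{kp_j}\Big)^{2\eta}\le(2e)^{2\eta}.
\]
Thus $\sum_jp_j(v_j^2-1)\to0$, and
\begin{equation}\label{sum}
V(J)/u^2\le\sum_jp_j\|\Psi a_j\|_q^2+o(1)\le M_q^2+o(1).
\end{equation}

\medskip
\noindent\emph{Lower bound under $A2$ or $A3$.}
The bound \eqref{sum} holds for any filter in $\ell^1$, and $M_q\le\|\psi\|_1$. Applying it to the tail of $\psi$ and using the seminorm property, we may assume in this step that $\psi$ has finite support.

Fix a finitely supported unit vector $a$, and let $b=\Psi a$ and $Y=\ip b\eps$. The window contains $k'$ translates $a^{(l)}$ of $a$, with $k/C\le k'\le k/2$, for which the variables $Y_l=\ip{a^{(l)}}X$ are independent. With $\mu=E\max_l|Y_l|$, the centres $\pm\mu a^{(l)}$ give $\Gamma=\mu^2$. So it suffices to show that
\[
kP(|Y|\ge tu)\to\infty\qquad\text{for every }t<\|b\|_q .
\]
Under $A2$ choose $i$ with $|b_i|=\|b\|_\infty$. For any fixed $\Delta$, the event $|\eps_i|\ge U(\log k-\Delta)$ has probability at least $e^\Delta/k$, and $U(\log k-\Delta)\sim u$. As $Y-b_i\eps_i$ is independent of $\eps_i$, the claim follows.

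Under $A3$ let $x_i=(|b_i|/\|b\|_q)^{q-1}$, so that $\sum x_i^\alpha=1$ and $\sum|b_i|x_i=\|b\|_q$. Fix $\theta\in(0,1)$. With probability at least $k^{-\theta}/C$ we have $\operatorname{sign}(b_i)\eps_i\ge U(\theta x_i^\alpha\log k)$ for all $i$ in the support of $b$. On this event $Y\ge(\theta^{1/\alpha}\|b\|_q+o(1))u$, and the claim follows again. Hence $B_k(w)\sim M_q^2u^2$.

\medskip
\noindent\emph{The centres under $A2$ or $A3$.}
If $V(J)\sim M_q^2u^2$, then \eqref{sum} and Lemma \ref{extremal} give $\sum_jp_j\dist(a_j,\mathcal S_q)^2\to0$. By \eqref{each}, $\|m_j\|/u\le t_j$, where $t_j=(M_q+o(1))v_j$. Hence
\[
\sum_jp_j\big(t_j-\|m_j\|/u\big)^2\le\sum_jp_jt_j^2-V(J)/u^2\to0 .
\]
Also $\sum_jp_j(t_j-M_q)^2\to0$. Together these show that $\sum_jp_j\dist(m_j/u,M_q\mathcal S_q)^2\to0$. This proves Theorem \ref{recover}, and the convergence in Theorem \ref{other} under $A3$.

\medskip
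\noindent\emph{Power tails.}
Under $A4$, $k\bar F(ux)\to x^{-q}$ uniformly for $x$ bounded away from zero. For a finitely supported measure $\nu$ on $(0,\infty)$ put
\[
I_\nu(t)=\int\Big(\frac{2r}{t+r^2}\Big)^q\nu(dr),\qquad\Phi(\nu)=\int_0^\infty\big(1-e^{-I_\nu(t)}\big)\,dt .
\]
Let $K$ be the supremum of $\Phi$ over such measures of mass $1/2$. It is finite because $2r/(t+r^2)\le t^{-1/2}$. By scaling $r$ and $t$, the supremum over measures of mass $\lambda^q/2$ is $\lambda^2K$.

Consider any codebook, with nonzero centres $c_j=ur_ja_j$, where $r_j>0$ and $\|a_j\|=1$. Put $x_j=(t+r_j^2)/(2r_j)\ge\sqrt t$ and $\nu=(2k)^{-1}\sum_j\|\Psi a_j\|_q^q\,\delta_{r_j}$. Then
\[
\Gamma(c)/u^2\le\int_0^\infty\Pi(t)\,dt,\qquad\Pi(t)=P\big(\ip{a_j}X>ux_j\text{ for some }j\big),
\]
with equality if one centre is zero. Fix $t>0$ and $\eta\in(0,1)$. Let $A_i$ be the event that $(\Psi a_j)_i\eps_i>(1-\eta)ux_j$ for some $j$. These events are independent, and $\sup_iP(A_i)\to0$. Lemma \ref{jump} gives, uniformly in the codebook,
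\[
\Pi(t)\le P\Big(\bigcup_iA_i\Big)+o(1),\qquad\sum_iP(A_i)\le(1-\eta)^{-q}I_\nu(t)+o(1).
\]
As $\eta$ is arbitrary, $\Pi(t)\le1-e^{-I_\nu(t)}+o(1)$. For $t\ge1$ and fixed $q'\in(2,q)$, Lemma \ref{jump} and Potter's bound give $\Pi(t)\le Ct^{-q'/2}$. By dominated convergence,
\begin{equation}\label{power}
\Gamma(c)/u^2\le\Phi(\nu)+o(1)\le K\Big(\frac1k\sum_j\|\Psi a_j\|_q^q\Big)^{2/q}+o(1).
\end{equation}

For the lower bound we may again take $\psi$ and $a$ finitely supported. Then $P(\ip aX>x)\sim\frac12\|\Psi a\|_q^q\bar F(x)$, by the usual rule for finite sums with regularly varying tails. Since $w/k\to\infty$, the window holds $k-1$ translates of $a$ with independent linear forms. Use these as directions, with radii taking finitely many values in prescribed proportions, and add the centre $0$. In this way we obtain $\Pi(t)\to1-e^{-I_\nu(t)}$ for any prescribed $\nu$ of mass $\|\Psi a\|_q^q/2$. Fatou's lemma and \eqref{power} give $B_k(w)\sim KM_q^2u^2$.

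If $V(J)\sim B_k(w)$, apply \eqref{power} to the codebook $(m_j)$. By Lemma \ref{extremal}, all but $o(k)$ of the $m_j$ have directions within $o(1)$ of $\mathcal S_q$. Merging these clusters into one shows that, for any fixed $\eta>0$, the exceptional clusters eventually contribute at most $B_{\lceil\eta k\rceil}(w)\le C\eta^{2/q}u^2$ to $V(J)$. Hence $\err(c,\mathbb R\mathcal S_q)\to0$.

The last assertion of Theorem \ref{other} now follows from Lemma \ref{extremal}.
\end{proof}

\subsection{A motif of fixed amplitude}
We first show that Lemma \ref{entropy} is sharp. The codebook used is the orthogonal one familiar from information theory at vanishing rate; compare \cite{Ver}.

\begin{theorem}\label{subg}
If $\beta_m\to0$, then $B_k/(2\log k)\to s(X)\in(0,\infty]$ as $k\to\infty$. If $X$ is finitely dependent, the same holds for $B_k(w)$ with $w\ge k^2$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Let $0<s<s(X)$. There are a unit vector $a$ and $t>0$ such that $Y=\ip aX$ satisfies $\log Ee^{tY}>st^2/2$. By convex duality, the Cram\'er transform $\Lambda^*$ of $Y$ satisfies $\Lambda^*(x)<x^2/(2s)$ for some $x>0$. Choose $I$ strictly between these two numbers and put $r=\lfloor I^{-1}\log k\rfloor$.

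Let $Y_1,\dots,Y_k$ be independent, each equal to $r^{-1/2}$ times a sum of $r$ independent copies of $Y$. Cram\'er's theorem, which needs no exponential moment \cite[Corollary 2.2.19]{DZ}, gives $P(Y_1\ge x\sqrt r)\ge e^{-r\Lambda^*(x)-o(r)}$. So $kP(Y_1\ge x\sqrt r)\to\infty$, and
\[
\mu:=E\max_jY_j\ge(1-o(1))x\sqrt r-(EY^2)^{1/2}.
\]
Apply Lemma \ref{copies} with $c_j$ equal to $\mu$ times the $j$th coordinate vector. It gives $B_k\ge\mu^2\ge2s\log k$ for large $k$. The construction uses $O(k\log k)$ translates of $a$. Under finite dependence, bounded gaps make them exactly independent, so they fit in a window of length $k^2$.
\end{proof}

\begin{theorem}\label{rare}
Assume $A5$ with $\rho$ small, and let $\delta_\rho$ be as in Lemma \ref{train}. Fix any $\sigma\ge0$ and put $\lambda=1+\sigma^2/s(S)$. As $k\to\infty$ with $w\ge k^2$, every efficient sequence satisfies
\[
\limsup\err(c,\lambda\mathcal T)\le2\delta_\rho .
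\]
The bound does not depend on $\sigma$, and it tends to zero with $\rho$.
\end{theorem}
\begin{proof}
Put $s=s(S)$. Then $s(X)=s+\sigma^2$, and Theorem \ref{subg} gives $V(J)\sim2(s+\sigma^2)\log k$. Write $m_j=m_j'+m_j''$ for the contributions of $S$ and $\sigma Z$. Let $D_j'$ and $D_j''$ be the divergences of the conditional laws of $\zeta$ and $Z$ given $J=j$. By independence, $D_j'+D_j''\le\log(1/p_j)$. By Lemma \ref{entropy}, $\|m_j'\|^2\le2sD_j'$ and $\|m_j''\|^2\le2\sigma^2D_j''$. For $\sigma>0$ we have the identity
\[
\frac{\|m_j'\|^2}s+\frac{\|m_j''\|^2}{\sigma^2}=\frac{\|m_j\|^2}{s+\sigma^2}+\Big(\frac1s+\frac1{\sigma^2}\Big)\|m_j'-m_j/\lambda\|^2 .
\]
Consequently
\[
\sum_jp_j\Big[\big(2sD_j'-\|m_j'\|^2\big)+\|m_j'-m_j/\lambda\|^2\Big]\le2s\log k-\frac{V(J)}{\lambda}=o(\log k).
\]
This also holds for $\sigma=0$, and both terms in the bracket are nonnegative.

The vector $m_j'$ is the restriction of $y_j=E[S\mid J=j]$ to the window. Hence $\|y_j\|^2=\|m_j'\|^2+\|y_j-m_j'\|^2$, and Lemma \ref{train} yields
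\[
\tfrac12\dist(m_j',\mathcal T)^2\le\|y_j-m_j'\|^2+\dist(y_j,\mathcal T)^2\le2(1+\delta_\rho)sD_j'-\|m_j'\|^2 .
\]
The average of the right side with weights $p_j$ is $\delta_\rho V(J)/\lambda^2+o(\log k)$. Replacing $m_j'$ by $m_j/\lambda$ completes the proof.
\end{proof}

\subsection{General mixing sequences}
Under $A6$, projection onto the span of the centres gives $B_k\le k\max f$. So for fixed $k$ the sum $\sum_jp_j\|c_j\|^2$ stays bounded along an efficient sequence. If the centres were sine waves spread over the window, then $\max_jp_j\|c_j\|_\infty^2$ would tend to zero. We say that \emph{$k$-means localizes} if, on the contrary, every efficient sequence with this $k$ and $w\to\infty$ satisfies
\[
\liminf\ \max_jp_j\|c_j\|_\infty^2>0 .
\]

\begin{theorem}\label{local}
Assume $A6$.
\begin{enumerate}[(i)]
\item If $s(X)>\max f$, then $k$-means localizes for all sufficiently large $k$. This is the case whenever $\kappa(\theta_0)>0$.
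\item If $\kappa(\theta_0)<0$, then $k$-means localizes for every $k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Scale $X$ so that $\max f=1$.

\medskip
\noindent\emph{Reduction to $B_k>b_k$.}
Suppose that $V(J)\to B_k$ and $\max_jp_j\|m_j\|_\infty^2\to0$ along a subsequence. We may assume that each $p_j$ converges. Let $I$ be the set of $j$ with a positive limit. Lemma \ref{packet}(i) and H\"older's inequality give $\|m_j\|\le Cp_j^{-1/4}$, so the clusters outside $I$ contribute $o(1)$ to $V(J)$. For $j\in I$, $\|m_j\|$ is bounded and $\|m_j\|_\infty\to0$. By Lemma \ref{packet}(ii), along a further subsequence $(\ip{m_j}X)_{j\in I}$ converges in law to a centred Gaussian vector $(G_j)$. Since $P(J\notin I)\to0$ and $\Var\ip{m_j}X\le\|m_j\|^2$,
\[
V(J)\le E\max_{j\in I}\big(2\ip{m_j}X-\Var\ip{m_j}X\big)+o(1)\to E\max_{j\in I}(2G_j-\Var G_j)\le b_k .
\]
Thus $B_k>b_k$ implies localization.

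\medskip
\noindent\emph{A perturbation.}
Let $h_1,\dots,h_6$ be real numbers with $h_4\kappa(\theta_0)>0$, and put $\tau^2=A/L$. By symmetry of $Y_L$ and \eqref{herm},
\begin{equation}\label{pert}
\sum_{r=1}^6\frac{h_r\tau^r}{r!}EH_r(Y_L)+O(\tau^7)\ge L^{-3}\Big(\frac{c_0h_4\kappa(\theta_0)}{24}A^2-CA+o(1)\Big),
\end{equation}
where $C$ does not depend on $A$. This is positive if first $A$ and then $L$ is taken large.

\medskip
\noindent\emph{Proof of (i).}
If $s(X)>1$, then Theorem \ref{subg} gives $B_k>2\log k\ge b_k$ for large $k$. Now let $\kappa(\theta_0)>0$. By symmetry,
\[
e^{-\tau^2/2}Ee^{\tau Y_L}\ge e^{-\tau^2/2}\sum_{r=0}^6\frac{\tau^rEY_L^r}{r!}=1+\sum_{r=1}^6\frac{\tau^r}{r!}EH_r(Y_L)+O(\tau^8).
\]
By \eqref{pert} this can exceed $1$. As $Y_L\in\mathcal Y$, we get $s(X)>1$.

\medskip
\noindent\emph{Proof of (ii).}
Take $h$, $g$ and $v$ from Lemma \ref{gauss}, and rotate so that $v$ is the first coordinate vector. Put
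\[
F(\tau,y)=Eh\big(\sqrt{1-\tau^2}Z_1+\tau y,Z_2,\dots,Z_k\big).
\]
Then $F(\tau,y)=\Theta(1-\tau^2,\tau y)$, where $\Theta(s,x)$ solves $\partial_s\Theta=\frac12\partial_x^2\Theta$ with Lipschitz initial data. Each derivative of $\Theta$ of positive order is bounded for $s\in[1/2,1]$. Taylor's formula in $\tau$ and the generating function $e^{\tau y-\tau^2/2}=\sum\tau^rH_r(y)/r!$ give, for $|\tau|\le1/2$,
\[
F(\tau,y)=b_k+\sum_{r=1}^6\frac{\partial_1^rg(0)\,\tau^r}{r!}H_r(y)+O\big(|\tau|^7(1+|y|^7)\big).
\]
Since $\partial_1^4g(0)<0$, \eqref{pert} gives $EF(\tau,Y_L)>b_k$ for suitable $\tau$ and $L$. Fix these. Replace $Z_1,\dots,Z_k$ by independent copies of $Y_{L'}$. The arguments of $h$ are then independent members of $\mathcal Y$. Lemma \ref{copies} and the limit $L'\to\infty$ give $B_k\ge EF(\tau,Y_L)>b_k$.
\end{proof}

\subsection{The sample criterion}
Let $W_t=(X_{t+1},\dots,X_{t+w})$, $1\le t\le n$, be the overlapping windows of one trajectory. Define $\Gamma_n$ as $\Gamma$, with the average over these windows in place of the expectation. Let $\hat c$ maximize $\Gamma_n$, with centres in the convex hull of the $W_t$.

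\begin{theorem}\label{sample}
Suppose that $X_0$ has moments of all orders, $\beta_m=o(m^{-2})$, and $k^2w^3\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$. Then $B_k(w)-\Gamma(\hat c)\to0$ in probability as $n\to\infty$. Consequently, whenever the hypotheses of Theorem \ref{recover}, \ref{other}, \ref{rare} or \ref{local} also hold, its conclusions hold in probability for $\hat c$. Here $p_j$ is the probability that an independent window is assigned to $\hat c_j$.
\end{theorem}
\begin{proof}
Put $\eta=\delta/6$ and $R=\sqrt w\,n^\eta$. With probability tending to one, all $W_t$, and hence all $\hat c_j$, lie in the ball of radius $R$. Projecting a codebook onto this ball lowers $\Gamma$ by at most $4E[\|W\|^2;\|W\|>R]=o(1)$. It therefore suffices to show that $E\sup|\Gamma_n-\Gamma|\to0$, the supremum being over codebooks in the ball.

We use independent blocks, as in \cite{Yu}. Let $m=\lceil wn^\eta\rceil$ and split the times $t$ into residue classes modulo $w+m$. By Berbee's lemma \cite{Ber}, the windows in one class can be coupled with i.i.d.\ copies $W_t^*$ so that $P(W_t\ne W_t^*)\le\beta_m$. The integrand of $\Gamma$ is $2R$-Lipschitz. The expected cost of the replacement is thus at most $CR\sqrt{w\beta_m}\le Cm\sqrt{\beta_m}\to0$.

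A class has $n'\ge n^{1-\eta}/(Cw)$ members. The maximum is $1$-Lipschitz on $\mathbb R^k$. Symmetrization and the vector contraction inequality \cite[Corollary 1]{Mau} therefore bound the expected supremum for the class by
\[
\frac C{n'}E\sup_c\sum_{t,j}\omega_{tj}\big(2\ip{c_j}{W_t^*}-\|c_j\|^2\big)\le\frac{CkR^2}{\sqrt{n'}}\le Cn^{(5\eta-\delta)/2}\to0,
\]
where the $\omega_{tj}$ are independent random signs. Averaging over the classes proves the first claim. Since $B_k(w)\ge B_2(1)>0$, every subsequence of $(\hat c)$ has a further subsequence which is almost surely efficient. This gives the second claim.
\end{proof}

\section{An example}\label{example}
Consider the moving sum $X_t=\eps_t+\eps_{t-1}+\eps_{t-2}$ with $\Var\eps_0=1/9$. Up to scale, this is the sequence simulated in \cite{Bha} with normal shocks. For every law of the shocks, $f(\theta)=(1+2\cos\theta)^2/9$, $\theta_0=0$ and $\kappa(0)=81\cum_4\eps_0$.

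With normal shocks there is no localization for any $k$. Indeed, $B_k\ge b_k$ by Lemmas \ref{copies} and \ref{packet}, while every label satisfies
\[
V(J)+\sum_j\frac{p_j}{2\pi}\int_{-\pi}^\pi(1-f)|\hat m_j|^2\le E\max_j\big(2\ip{m_j}X-\Var\ip{m_j}X\big)\le b_k,
\]
where $\hat m_j$ is the Fourier transform of $m_j$. Along an efficient sequence the bounded mass $p_j|\hat m_j|^2$ therefore concentrates at frequency zero. Hence $\sqrt{p_j}\|m_j\|_\infty\le\sqrt{p_j}\int|\hat m_j|\to0$. Table \ref{tab} compares this with three other laws.

\begin{table}[ht]
\caption{Optimal centres of long windows for four moving sums with the same covariances.}\label{tab}
\begin{tabular}{|l||l|l|}
\hline
Shocks & Behaviour of the centres & Source\\ \hline
Normal & not localized for any $k$ & above\\ \hline
Uniform & localized for every $k\ge2$ & Theorem \ref{local}\\ \hline
Laplace & multiples of translates of $(1,1,1)$, as $k\to\infty$ & Theorem \ref{recover}\\ \hline
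Student $t_q$, $q>2$ & shapes in $\mathcal S_q$, not $(1,1,1)$, as $k\to\infty$ & Theorem \ref{other}\\ \hline
\end{tabular}
\end{table}

Similarly, the filters $(1,2)/\sqrt5$ and $(2,1)/\sqrt5$ have the same spectrum. Under $A2$, Theorem \ref{recover} shows that the centres distinguish them.

\section{Concluding remarks}
The theorems do not contradict the experiments of \cite{KL}. Our recovery results need many clusters, and we give no rate; since the relevant scales involve $\log k$, convergence may be slow. We also need a series much longer than the window, we do not standardize individual windows, and we do not claim that Lloyd's algorithm finds an efficient codebook. The moment condition of Theorem \ref{sample} excludes $A4$.

Three questions remain. The first is the largest window, relative to $n$, for which recovery survives; the condition of Theorem \ref{sample} is unlikely to be sharp. The second is localization in the borderline case $\kappa(\theta_0)=0$ and $s(X)=\max f$. The third is whether several motifs of unequal strength can be recovered together when $k$ exceeds $w$.

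\end{document}
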